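# A Short Convergence Proof for an Inexact Proximal Trust-Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Baraldi, Kouri and Maia for a trust-region method with inexact objective values, gradients and proximity operators. The hypotheses and conclusions are unchanged; in particular, the model Hessians may be unbounded. Such Hessians are classically handled by a counting argument due to Powell. We replace that argument with a nonnegative potential that decreases at every iteration, whether the step is accepted or rejected, so that convergence follows from one telescoping sum. A single estimate for the proximity operator then transfers the conclusion to the exact stationarity metric.

## 1. Introduction

We consider the problem

$$\min_{x\in X}\ \{F(x):=f(x)+\phi(x)\}\tag{1.1}$$

on a real Hilbert space $X$, with $f$ smooth but possibly nonconvex and $\phi$ convex but possibly nonsmooth. Baraldi and Kouri [1] introduced a proximal trust-region method for (1.1) that tolerates errors in the objective and in the gradient. Baraldi, Kouri and Maia [3] recently allowed errors in the proximity operator as well. Their main theorem states that a subsequence of the iterates is asymptotically stationary whenever the model Hessians $B_k$ satisfy

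$$\sum_{k=1}^\infty\frac1{b_k}=+\infty,\qquad\text{where}\quad b_k:=1+\max_{1\le j\le k}\|B_j\|.\tag{1.2}$$

For the central assertion, the proof in [3] refers to the proof of [1, Theorem 3] and to four supporting results in that paper.

The difficulty lies in the weakness of (1.2). Away from stationarity, an accepted step lowers $F$ by at least a multiple of $1/b_k$, so $\sum 1/b_k$ converges over the *accepted* iterations. To contradict (1.2), one must also control the rejected ones. The classical tool is a lemma of Powell [10]. Its usual proof divides the indices $k$ into two classes, according to whether a certain fraction of the first $k$ steps were accepted. One class is bounded by a geometric series, and the other is reindexed and compared with the accepted iterations. Powell's analysis was extended to nonsmooth problems by Yuan [14] and to Hilbert spaces by Toint [13]. His lemma remains the tool in the general frameworks of [9] and, most recently, [11, Lemma 3.3].

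Our proof does not count, partition or reindex iterations. With $t_k$ a multiple of $1/b_k$ that bounds the radius $\Delta_k$ from below, we add a multiple of $F(x_k)$ to

$$\int_0^{t_k}\log(\Delta_k/t)\,\mathrm dt$$

and observe that the result drops by a multiple of $t_k$ at every iteration. Two earlier ideas are related. Taking logarithms of the radius update is the standard way to count rejected steps [6, Lemma 2.3.1], and potentials that combine the objective with $\Delta_k^2$ are used for stochastic trust-region methods with bounded Hessians [5, 7]. Our contribution is the potential above, which we have not found in the literature. The lower bound on the radius and the two proximal lemmas below are standard in substance, and we include their proofs. No result of [1], [3] or [10] is used.

Section 2 gives the assumptions on (1.1) and the two lemmas. Section 3 states the algorithm and proves the theorem.

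## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $X$, and we adopt the standing assumption of [3].

**Assumption 2.1 (Problem data).**

1. $\phi:X\to(-\infty,+\infty]$ is proper, closed and convex.
2. $f:X\to\mathbb R$ is Fréchet differentiable on an open set containing $\operatorname{dom}\phi$, and $\nabla f$ is Lipschitz continuous there with modulus $L>0$.
3. $\inf F>-\infty$.

### 2.1. The Exact Proximity Operator

For $x\in X$ and $r>0$, let $\operatorname{Prox}_{r\phi}(x)$ be the unique minimizer of

$$\phi_x^{(r)}(y):=\phi(y)+\frac1{2r}\|y-x\|^2 .$$

We use two textbook facts [4, Propositions 12.28 and 16.44]: the map $\operatorname{Prox}_{r\phi}$ is nonexpansive, and

$$p=\operatorname{Prox}_{r\phi}(x)\iff (x-p)/r\in\partial\phi(p).\tag{2.1}$$

Stationarity is measured by

$$h(x,g,r):=\frac1r\|\operatorname{Prox}_{r\phi}(x-rg)-x\|.$$

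The following consequence of the resolvent identity changes the gradient and the step length simultaneously.

**Lemma 2.2.** *For $x,g,g'\in X$ and $r,s>0$,*

$$h(x,g',r)\le\Big(1+\frac{2s}{r}\Big)h(x,g,s)+\|g'-g\|.$$

*Proof.* Let $p=\operatorname{Prox}_{s\phi}(x-sg)$ and $d=(x-p)/s$, so that $\|d\|=h(x,g,s)$. By (2.1), $d-g\in\partial\phi(p)$, and by (2.1) again, $p=\operatorname{Prox}_{r\phi}(p+r(d-g))$. Nonexpansivity gives

$$\|\operatorname{Prox}_{r\phi}(x-rg')-p\|\le\|(s-r)d+r(g-g')\|\le(s+r)\|d\|+r\|g'-g\|.$$

Add $\|p-x\|=s\|d\|$ and divide by $r$. ∎

### 2.2. The Inexact Proximity Operator

The notion of approximation used in [3] is taken from Salzo and Villa [12].

**Definition 2.3 (Type-1 approximation).** We write $u\approx_1\operatorname{Prox}_{r\phi}(x)$ with $\varepsilon$-precision, where $\varepsilon\ge0$, if

$$\phi_x^{(r)}(u)\le\min_{y\in X}\phi_x^{(r)}(y)+\frac{\varepsilon^2}{2r}.$$

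Equivalently, $0$ is an $\varepsilon^2/(2r)$-subgradient of $\phi_x^{(r)}$ at $u$.

**Lemma 2.4.** *Any such $u$ satisfies $\|u-\operatorname{Prox}_{r\phi}(x)\|\le\varepsilon$.*

*Proof.* Let $p=\operatorname{Prox}_{r\phi}(x)$. By (2.1), $\phi(u)-\phi(p)\ge\langle x-p,u-p\rangle/r$. Expanding the squares then gives $\|u-p\|^2/(2r)\le\phi_x^{(r)}(u)-\phi_x^{(r)}(p)\le\varepsilon^2/(2r)$. ∎

## 3. The Proximal Trust-Region Method

We first recall the method of [3]. At iteration $k\ge1$, it has a point $x_k\in\operatorname{dom}\phi$, a radius $\Delta_k>0$ and a model

$$m_k(x):=\tfrac12\langle B_k(x-x_k),x-x_k\rangle+\langle g_k,x-x_k\rangle+\phi(x),$$

where $B_k$ is a bounded self-adjoint operator and $g_k$ approximates $\nabla f(x_k)$. Let $x_k(r)$ denote the computed Type-1 approximation of $\operatorname{Prox}_{r\phi}(x_k-rg_k)$, and let $r_k>0$ be the Cauchy step length. The computed stationarity metrics and their counterparts for the exact proximity operator are

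$$\psi_k(r):=\frac1r\|x_k(r)-x_k\|,\qquad\Psi_k:=\psi_k(r_k),\qquad\bar\psi_k(r):=h(x_k,g_k,r),\qquad\bar\Psi_k:=\bar\psi_k(r_k).$$

For constants $\kappa_{\rm rad},\kappa_{\rm fcd}>0$, the trial iterate $x_k^+$ is required to satisfy

$$\|x_k^+-x_k\|\le\kappa_{\rm rad}\Delta_k,\tag{3.1a}$$

$$\mathrm{pred}_k:=m_k(x_k)-m_k(x_k^+)\ge\kappa_{\rm fcd}\Psi_k\min\Big\{\frac{\Psi_k}{1+\|B_k\|},\Delta_k\Big\}.\tag{3.1b}$$

In particular, $x_k^+\in\operatorname{dom}\phi$. Acceptance is decided using a computed approximation $\mathrm{cred}_k$ of the actual reduction $\mathrm{ared}_k:=F(x_k)-F(x_k^+)$, together with thresholds $0<\eta_1<\eta_2<1$. The permitted errors are as follows.

**Assumption 3.1 (Inexact evaluations).** For all $k$,

$$|\mathrm{ared}_k-\mathrm{cred}_k|\le\kappa_{\rm obj}\big[\eta_{\rm obj}\min\{\mathrm{pred}_k,\theta_k\}\big]^{\zeta_{\rm obj}},\tag{3.2a}$$

$$\|g_k-\nabla f(x_k)\|\le\kappa_{\rm grad}\min\{\psi_k(r_0),\Delta_k\},\tag{3.2b}$$

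$$|\psi_k(r_0)-\bar\psi_k(r_0)|\le\kappa_{\rm stat}\big[\eta_{\rm stat}\min\{\psi_k(r_0),\Delta_k,\xi_k\}\big]^{\zeta_{\rm stat}}.\tag{3.2c}$$

Here $\theta_k$ and $\xi_k$ are positive and tend to zero. The constants satisfy $r_0>0$, $\ \kappa_{\rm obj},\kappa_{\rm grad},\kappa_{\rm stat}\ge0$, $\ \zeta_{\rm obj},\zeta_{\rm stat}>1$, $\ 0<\eta_{\rm stat}<1$ and $0<\eta_{\rm obj}<\min\{\eta_1,1-\eta_2\}$.

**Algorithm 1 (Proximal trust-region method).** Given $x_1\in\operatorname{dom}\phi$, $\Delta_1>0$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$, repeat the following for $k=1,2,\dots$

1. Compute $m_k$, $x_k^+$ and $\mathrm{cred}_k$ subject to (3.1) and (3.2), and set $\rho_k=\mathrm{cred}_k/\mathrm{pred}_k$.
2. If $\rho_k\ge\eta_1$, *accept* the step: $x_{k+1}=x_k^+$. Otherwise *reject* it: $x_{k+1}=x_k$.
3. Choose

$$\Delta_{k+1}\in\begin{cases}[\gamma_1\Delta_k,\gamma_2\Delta_k]&\text{if }\rho_k<\eta_1,\\ [\gamma_2\Delta_k,\Delta_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\Delta_k,\gamma_3\Delta_k]&\text{if }\rho_k\ge\eta_2.\end{cases}$$

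If $\mathrm{pred}_k=0$, then $\Psi_k=0$, and $\rho_k$ may be given any value without affecting what follows. We now state the main theorem of [3].

**Theorem 3.2 (Global convergence).** *Let Assumptions 2.1 and 3.1 hold for a run of Algorithm 1 that satisfies (1.2). Then*

$$\liminf_{k\to\infty}\Psi_k=0.\tag{3.3}$$

*Suppose further that there are constants $r_{\max}$ and $\bar\kappa\in(0,1)$ such that, for all $k$, we have $r_k\le r_{\max}$ and $x_k(r_k)\approx_1\operatorname{Prox}_{r_k\phi}(x_k-r_kg_k)$ with $\varepsilon_k$-precision, where $0\le\varepsilon_k\le\bar\kappa r_k\bar\Psi_k$. Then*

$$\liminf_{k\to\infty}\psi_k(r_0)=0\tag{3.4}$$

*and*

$$\liminf_{k\to\infty}\frac1r\|\operatorname{Prox}_{r\phi}(x_k-r\nabla f(x_k))-x_k\|=0\qquad\text{for every }r>0.\tag{3.5}$$

*Proof.* Suppose that (3.3) fails. The right-hand side of (3.2a) is at most $\kappa_{\rm obj}\theta_k^{\zeta_{\rm obj}-1}\mathrm{pred}_k$, and $\theta_k\to0$. Hence there are $\nu>0$ and $K$ such that, for all $k\ge K$, we have $\Psi_k\ge\nu$ and

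$$|\mathrm{ared}_k-\mathrm{cred}_k|\le\eta_{\rm obj}\,\mathrm{pred}_k,\qquad\mathrm{pred}_k\ge\kappa_{\rm fcd}\,\nu\min\{\nu/b_k,\Delta_k\}.\tag{3.6}$$

In the first two steps, $k\ge K$.

**Step 1: The radius bound.** Put $s_k=x_k^+-x_k$. The terms involving $\phi$ cancel in $\mathrm{ared}_k-\mathrm{pred}_k$, and the segment from $x_k$ to $x_k^+$ lies in $\operatorname{dom}\phi$. The Lipschitz continuity of $\nabla f$, (3.1a) and (3.2b) therefore give

$$|\mathrm{ared}_k-\mathrm{pred}_k|\le\|g_k-\nabla f(x_k)\|\|s_k\|+\tfrac12(L+\|B_k\|)\|s_k\|^2\le Cb_k\Delta_k^2,$$

where $C:=\kappa_{\rm grad}\kappa_{\rm rad}+\frac12(L+1)\kappa_{\rm rad}^2$. Define

$$\delta:=\min\Big\{\nu,\ \Delta_K,\ \frac{(1-\eta_2-\eta_{\rm obj})\kappa_{\rm fcd}\,\nu}{C}\Big\}>0,\qquad t_k:=\frac{\gamma_1\delta}{b_k}.$$

If $\Delta_k\le\delta/b_k$, then (3.6) yields

$$|\rho_k-1|\le\eta_{\rm obj}+\frac{Cb_k\Delta_k}{\kappa_{\rm fcd}\,\nu}\le1-\eta_2,$$

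so $\Delta_{k+1}\ge\Delta_k$. Otherwise, $\Delta_{k+1}\ge\gamma_1\Delta_k>t_k$. Since $\Delta_K\ge t_K$ and $t_k$ is nonincreasing, induction gives

$$t_k\le\Delta_k\qquad\text{and}\qquad t_{k+1}\le t_k\le\Delta_{k+1}.\tag{3.7}$$

**Step 2: The potential.** Let

$$V_k:=\int_0^{t_k}\log\frac{\Delta_k}{t}\,\mathrm dt=t_k\Big(1+\log\frac{\Delta_k}{t_k}\Big)\ge0.$$

By (3.7), $\log(\Delta_{k+1}/t)\ge0$ for $t\in[t_{k+1},t_k]$, so

$$V_{k+1}\le\int_0^{t_k}\log\frac{\Delta_{k+1}}{t}\,\mathrm dt=V_k+t_k\log\frac{\Delta_{k+1}}{\Delta_k}.\tag{3.8}$$

A rejected step thus gives $V_{k+1}\le V_k+t_k\log\gamma_2$ and leaves $F$ unchanged. An accepted step gives $V_{k+1}\le V_k+t_k\log\gamma_3$. It also gives, by (3.6) and $t_k\le\min\{\nu/b_k,\Delta_k\}$,

$$F(x_k)-F(x_{k+1})\ge(\eta_1-\eta_{\rm obj})\,\mathrm{pred}_k\ge a\,t_k,\qquad a:=(\eta_1-\eta_{\rm obj})\kappa_{\rm fcd}\,\nu>0.$$

In both cases, the nonnegative potential

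$$W_k:=V_k+\frac{\log(\gamma_3/\gamma_2)}{a}\big(F(x_k)-\inf F\big)$$

satisfies

$$W_{k+1}\le W_k-t_k\log(1/\gamma_2).\tag{3.9}$$

Summing gives $\gamma_1\delta\log(1/\gamma_2)\sum_{k\ge K}1/b_k\le W_K<\infty$. This contradicts (1.2) and proves (3.3).

**Step 3: The remaining metrics.** Under the additional hypotheses, Lemma 2.4 gives $\bar\Psi_k\le\Psi_k+\varepsilon_k/r_k\le\Psi_k+\bar\kappa\bar\Psi_k$. Lemma 2.2 with $s=r_k$ then shows that

$$h(x_k,g,r)\le\frac{1+2r_{\max}/r}{1-\bar\kappa}\,\Psi_k+\|g-g_k\|\qquad\text{for all }g\in X,\ r>0.\tag{3.10}$$

Pass to a subsequence along which $\Psi_k\to0$. Taking $g=g_k$ and $r=r_0$ in (3.10) gives $\bar\psi_k(r_0)\to0$. The right-hand side of (3.2c) tends to zero because $\xi_k$ does, so $\psi_k(r_0)\to0$, which proves (3.4). Now (3.2b) gives $\|\nabla f(x_k)-g_k\|\to0$ along the same subsequence, and (3.10) with $g=\nabla f(x_k)$ proves (3.5). ∎

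Inequality (3.8) is what replaces Powell's lemma. An increase in $b_k$, however large, only shortens the interval on which a nonnegative function is integrated. It cannot raise the potential, so the order in which accepted and rejected steps occur plays no role.

The proof also yields an iteration bound. Fix $K$ so that the first inequality in (3.6) holds for all $k\ge K$; this choice does not depend on $\nu$. Suppose that $\nu\in(0,1]$ and $\Psi_k\ge\nu$ for $K\le k\le N$. Steps 1 and 2 apply on this range. Since $V_K\le\Delta_K$ and both $1/\delta$ and $1/a$ are $O(1/\nu)$, summing (3.9) gives

$$\sum_{k=K}^N\frac1{b_k}=O(\nu^{-2}).$$

If $\|B_k\|=O(k^p)$, it follows that $N=O(\nu^{-2/(1-p)})$ for $0\le p<1$ and $N\le\exp(O(\nu^{-2}))$ for $p=1$. These are the orders obtained for smooth problems by Diouane, Habiboullah and Orban [8].

### 3.1. Existence of Trial Iterates

Condition (3.1) is part of Algorithm 1, so the proof of Theorem 3.2 is complete. That the condition can be met is shown separately in [3], by a case analysis of the simplified Cauchy point of [2]. For completeness, we recover the same constants by the familiar device of testing one explicit step length.

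**Proposition 3.3.** *Let $\Psi_k>0$ and $r_k\ge r_{\min}>0$. Suppose that $p:=x_k(r_k)-x_k$ satisfies*

$$\langle g_k,p\rangle+\phi(x_k+p)-\phi(x_k)\le-\frac{\kappa_{\rm desc}}{r_k}\|p\|^2$$

*for some $\kappa_{\rm desc}\in(0,1)$. Then some $x_k^+$ satisfies (3.1) with $\kappa_{\rm rad}=1$ and $\kappa_{\rm fcd}=\frac12\kappa_{\rm desc}\min\{\kappa_{\rm desc},r_{\min}\}$.*

*Proof.* Recall that $\|p\|=r_k\Psi_k$, and set

$$\ell:=\min\Big\{\frac{\kappa_{\rm desc}\Psi_k}{1+\|B_k\|},\ \|p\|,\ \Delta_k\Big\},\qquad x_k^+:=x_k+\frac{\ell}{\|p\|}\,p.$$

Then (3.1a) holds. Since $\ell\le\|p\|$, the convexity of $\phi$ gives

$$\mathrm{pred}_k\ge\kappa_{\rm desc}\Psi_k\ell-\tfrac12\|B_k\|\ell^2\ge\tfrac12\kappa_{\rm desc}\Psi_k\ell.$$

Finally, $\ell\ge\min\{\kappa_{\rm desc},r_{\min}\}\min\{\Psi_k/(1+\|B_k\|),\Delta_k\}$, which gives (3.1b). ∎
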